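# An Irrepresentable Condition for Variance Component Tests in Functional Linear Concurrent Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance component tests for a functional covariate treat the other coefficient functions as random effects, although in the regression problem they are fixed. We study the type I error under fixed nuisance functions. We assume smooth covariates, continuous observation on a periodic domain, and Gaussian errors with a known covariance that includes white noise. Suppose that the covariates are standardized pointwise and that the roughness penalty has order $q>1/2$. The likelihood ratio test is then governed by the irrepresentable constant $\kappa$ of the group lasso. If $\kappa<1$, the statistic has an exponential null tail, uniformly over all square integrable nuisance functions. If $\kappa>1$ and the nuisance covariates are orthogonal, the test has size one for every critical value. For correlated nuisance covariates, $\kappa>1$ causes the same failure when $q$ is close to $1/2$. The score statistic with the same penalty has a uniform null tail for every nonsingular design. With a ridge penalty, a growing Fourier basis and orthonormal nuisance covariates, however, the size of the score test tends to one outside an explicit exceptional case.

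## 1. Introduction

In functional linear concurrent regression, the response at time $t$ depends linearly on the covariates at that time, through coefficients that are functions of $t$ (Ramsay and Silverman, 2005). A basic question is whether one of these functions vanishes. A widely used approach represents every coefficient function as a Gaussian random effect and tests whether one variance component is zero. The other variances are estimated by maximum likelihood, so no smoothing parameter has to be chosen by hand.

Score tests of this kind were developed by Lin (1997) and Zhang and Lin (2003). Likelihood ratio tests were developed by Guo (2002) and Crainiceanu and Ruppert (2004), the latter giving the exact null law for a single variance component. Greven et al. (2008) and Wood (2013) proposed approximations when there are nuisance components, and McLean et al. (2015) examined such tests in functional regression. Ekvall and Bottai (2025) and Shedden and Ekvall (2026) developed score based inference that remains valid near the boundary of the variance parameter space.

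Ghosal and Maity (2018) brought the score test to the concurrent model, with a ridge penalty on every coefficient function. They suggested derivative penalties and likelihood ratio tests as further work. Their null theory, like the theory above, takes the nuisance functions to be draws from the random effects distribution. Yet the scientific hypothesis concerns fixed functions, and their simulations use fixed functions. The difference can matter. Shrinkage leaves part of a nuisance function in the residual, and a correlated covariate may then be credited with it.

In this article we ask when these tests remain valid for fixed nuisance functions. We work with the continuously observed periodic Gaussian model of Section 2.1. For standardized covariates and a penalty of order $q>1/2$, we find a phase transition in a collinearity constant $\kappa$. Below one, a finite critical value controls the likelihood ratio test for every nuisance function. Above one, with orthogonal nuisance covariates, no critical value does. In that case the test also fails along a subsequence at a generic function of any smoothness below $q$. At nonzero functions of smoothness $q$, the null law of Crainiceanu and Ruppert is recovered for every design. We also treat the score test under both types of penalty. To our knowledge, such a transition has not been identified before for variance component tests.

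The constant $\kappa$ is known from greedy and convex variable selection (Tropp, 2004; Zhao and Yu, 2006; Bach, 2008). Its appearance here is not automatic, because marginal likelihood acts as a nonconvex penalty (Aravkin et al., 2014) and we must compare global maxima. We do so by replacing the tested covariate with a randomly chosen nuisance covariate, following Maurey's empirical method (Pisier, 1981). Our comparison of log determinants is related to the inheritance of Tropp's condition under projection (Soussen et al., 2013). The analysis of likelihood based smoothing at a single fixed function goes back to Wahba (1985) and Szabó et al. (2013). Our counterexamples borrow the idea of spectral gaps from Szabó et al. (2015), and the category argument from Freedman (1965).

Section 2 gives the model and the theorems. Section 3 works out two scenarios, and Section 4 discusses limitations. The proofs are in the appendices.

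## 2. Methodology

### 2.1 Modeling framework

For subjects $i=1,\dots,n$, consider
$$Y_i(t)=\sum_{l=1}^pX_{il}(t)\beta_l(t)+X_{i*}(t)\beta_*(t)+\epsilon_i(t),\qquad t\in[0,1],\tag{1}$$
with the endpoints identified, as for a gait cycle. We test $H_0:\beta_*=0$. The nuisance functions $\beta_\circ=(\beta_1,\dots,\beta_p)$ are fixed elements of $L^2$, and one of them may be an intercept. The subscript $\circ$ always denotes the nuisance block.

Write $\|\cdot\|$ for the $L^2$ norm and $\langle j\rangle=\max(1,|j|)$. The Sobolev space $H^r$ has norm $\|f\|_r^2=\sum_{j\in\mathbb Z}\langle j\rangle^{2r}|\hat f_j|^2$. Fix $q>1/2$ and put $\nu=1/(2q)\in(0,1)$. We assume throughout:

**(A1)** The covariates are nonrandom, periodic and infinitely differentiable. The matrix $\Gamma(t)$ with entries $\Gamma_{ll'}(t)=n^{-1}\sum_iX_{il}(t)X_{il'}(t)$, for $l,l'\in\{1,\dots,p,*\}$, is positive definite at every $t$.

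**(A2)** The errors are independent, centered and Gaussian, with known covariance operator $\Sigma=G+\sigma^2I$. Here $\sigma>0$, and $G\succeq0$ is compact on both $L^2$ and $H^q$.

The white noise is the continuous counterpart of measurement error on a fine grid. Every smooth periodic covariance kernel satisfies (A2), as does every continuous stationary periodic one.

Define $A_lf=\sigma n^{-1/2}(\Sigma^{-1/2}X_{il}f)_{i\le n}$, $A=(A_1,\dots,A_p,A_*)$ and $N=n/\sigma^2$. After whitening, (1) becomes
$$y=\mu+\xi,\qquad \mu=\sqrt N\,A\beta,$$
where $\xi$ is standard white noise. Let $\mathcal I=A^\top A$, with $\top$ denoting the adjoint. Replicating the design increases $N$ and leaves $\mathcal I$ unchanged. We therefore regard $N$ as a free parameter and hold $\mathcal I$ fixed when $N\to\infty$.

### 2.2 Random effects model

Let $\mathcal C$ multiply the $j$th Fourier coefficient by $\langle j\rangle^{-2q}$. The penalty $\|\beta_l\|_q^2$ corresponds to independent random effects $\sqrt N\beta_l\sim\mathcal N(0,T_l\mathcal C)$. For integer $q$ this is the periodic smoothing spline penalty, with the constant term also penalized.

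Write $T=(\tau,s)$, where $\tau=(\tau_1,\dots,\tau_p)$ and $s$ is the tested variance. We identify such vectors with diagonal matrices. Put
$$Z=A\mathcal C^{1/2},\qquad V_T=I+ZTZ^\top,\qquad M_T=V_T^{-1},\qquad S_T=I-M_T,$$
$$z_T=Z^\top M_Ty,\qquad W_T=Z^\top M_TZ.$$
A subscript $\tau$ stands for $(\tau,0)$. Twice the marginal log likelihood relative to white noise, and its derivatives, are
$$\ell(T)=\langle y,S_Ty\rangle-\log\det V_T,\qquad \partial\ell/\partial T_l=\|z_{T,l}\|^2-\operatorname{tr}W_{T,ll}.\tag{2}$$
Let $(\hat\tau,\hat s)$ maximize $\ell$ over $[0,\infty)^{p+1}$, and let $\tilde\tau$ maximize it subject to $s=0$. Both maxima exist by Lemma A.2. The likelihood ratio statistic is
$$L=\ell(\hat\tau,\hat s)-\ell(\tilde\tau,0).$$
The random effects serve only to define the statistics. All probabilities are computed under (1).

### 2.3 Testing method

Call the covariates *standardized* if all diagonal entries of $\Gamma(t)$ equal one. Dividing each covariate by its pointwise root mean square achieves this without changing $H_0$. Let $h(t)=\Gamma_{\circ\circ}(t)^{-1}\Gamma_{\circ*}(t)$ be the coefficients from regressing the tested covariate on the others at time $t$. Define
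$$\kappa=\sup_{\|f\|=1}\sum_{l=1}^p\|h_lf\|=\sup_{\max_l\|b_l\|\le1}\Big\|\sum_{l=1}^ph_lb_l\Big\|.\tag{3}$$
The two expressions agree by duality. If $h$ is constant, then $\kappa=\sum_l|h_l|$.

**Theorem 2.1.** *Suppose that*

a) *$H_0$ holds and the covariates are standardized;*

b) *$\kappa<1$.*

*Then there are $C,c>0$, depending only on $\mathcal I$ and $q$, such that for all $N>0$ and $x\ge0$,*
$$\sup_{\beta_\circ\in(L^2)^p}\Pr(L>x)\le Ce^{-cx}.$$

The proof is in Appendix B. The nuisance functions need be neither smooth nor bounded in norm. For the converse, let $\lambda_0$ be the minimum over $t$ of the smallest eigenvalue of $\Gamma_{\circ\circ}(t)$.

**Theorem 2.2.** *Suppose that $H_0$ holds, together with one of the following:*

a) *the covariates are standardized and $\kappa^2>\min\{\lambda_0^{-1},(p/\lambda_0)^{1-\nu}\}$;*

b) *$p=1$, $X_{i1}\equiv1$, and $\max_t\Gamma_{1*}(t)^2\Gamma_{**}(t)^{\nu-1}>\int\Gamma_{**}(t)^\nu dt$.*

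*Then $\sup_{\beta_\circ}\Pr(L>x)=1$ for every $N$ and every finite $x$. Moreover, for each $0\le r<q$, the functions $\beta_\circ$ satisfying*
$$\limsup_{N\to\infty}\Pr\big(L>N^{1/(2q+1)}\big)=1$$
*include a dense $G_\delta$ subset of $(H^r)^p$.*

The proof is in Appendix C. For standardized covariates, the threshold $\kappa=1$ is thus sharp in two senses. With orthogonal nuisance covariates $\lambda_0=1$, so it is the threshold at every order $q$. With arbitrary correlations, $(p/\lambda_0)^{1-\nu}\to1$ as $q\downarrow1/2$, so it is the threshold for validity at all orders.

We next identify the null limit. Let $P$ be the orthogonal projection onto the range of $A_\circ$, and put $\mathcal E=A_*^\top(I-P)A_*$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\mathcal C^{1/2}\mathcal E\mathcal C^{1/2}$, and let $\zeta_j$ be independent standard normal variables.

**Theorem 2.3.** *Suppose that $H_0$ holds, that $\beta_1,\dots,\beta_p$ are fixed and nonzero, and that one of the following holds:*

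a) *the covariates are standardized and $\kappa<1$;*

b) *$\beta_\circ\in(H^q)^p$.*

*Then, as $N\to\infty$,*
$$L\ \xrightarrow{d}\ \sup_{s\ge0}\sum_{j\ge1}\Big\{\frac{s\lambda_j}{1+s\lambda_j}\zeta_j^2-\log(1+s\lambda_j)\Big\}.\tag{4}$$

The proof is in Appendix D. The limit is the spectral law of Crainiceanu and Ruppert (2004), with the nuisance functions treated as fixed effects. Part b) shows that the restriction $r<q$ in Theorem 2.2 cannot be removed.

### 2.4 Extension to score tests

By (2), the score test rejects for large $Q=\|z_{\tilde\tau,*}\|^2$. Its plug-in calibration uses the upper $\alpha$ quantile of $\sum_j\tilde\lambda_j\zeta_j^2$, where the $\tilde\lambda_j$ are the eigenvalues of $W_{\tilde\tau,**}$ and $0<\alpha<1$. When the score is positive, this is the rule of Ghosal and Maity (2018).

**Theorem 2.4.** *Under $H_0$, for any design satisfying (A1) and (A2), there are $C,c>0$ such that $\sup_{N,\beta_\circ}\Pr(Q>x)\le Ce^{-cx}$. If the nuisance functions are fixed and nonzero, the rejection probability of the plug-in score test tends to $\alpha$ as $N\to\infty$.*

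This robustness has a cost in power.

**Proposition 2.5.** *Let $0<r\le q$. There is $C$ such that $L\to\infty$ in probability as $N\to\infty$, uniformly over all $\beta_\circ$ and all $\beta_*$ with $\|\beta_*\|_r\le1$ and $\|\beta_*\|\ge CN^{-r/(2r+1)}$. In contrast, $Q$ is bounded in probability along some alternatives with $\|\beta_*\|_r\le1$ and the larger norm $\|\beta_*\|\asymp N^{-r/(2r+2q)}$.*

Both proofs are in Appendix D. Finally, consider the ridge penalty of Ghosal and Maity, with a Fourier basis in place of their B-splines. It replaces $\mathcal C$ by the projection $\Pi_k$ onto trigonometric polynomials of degree at most $k$.

**Theorem 2.6.** *Suppose that*

a) *$H_0$ holds, $\mathcal C=\Pi_k$ and $\Gamma_{\circ\circ}(t)\equiv I_p$;*

b) *some $h_l$ is nonconstant, or at least two of the $h_l$ are nonzero.*

*Then the size of the plug-in score test tends to one as $k\to\infty$, for any values of $N$. This holds even if the nuisance functions are restricted to the span of the basis.*

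The proof is in Appendix E. This is a worst-case statement, and the offending functions have squared norm of order $k/N$.

## 3. Examples

**Scenario A (single covariate).** Let the intercept be the only nuisance function. After standardization, $\kappa=\max_t|\Gamma_{1*}(t)|<1$, so Theorem 2.1 always applies.

Standardization cannot be omitted. Take $X_{i*}(t)=a(t)x_i$, where $a>0$ and the $x_i$ have mean $\rho$ and mean square one. Theorem 2.2 b) applies when
$$\rho^2\max_ta(t)^{2\nu}>\int a(t)^{2\nu}dt.$$
This holds for any nonconstant $a$ when $|\rho|$ is close enough to one. For the ridge score test, Theorem 2.6 applies whenever the mean covariate curve is nonconstant.

**Scenario B (multiple covariates).** Take $p\ge2$ orthonormal nuisance covariates, with $\Gamma_{**}\equiv1$, $\Gamma_{l*}\equiv\rho$ and $p\rho^2<1$. Then $\kappa=p|\rho|$. The likelihood ratio test can be calibrated when $|\rho|<1/p$ and has size one when $|\rho|>1/p$. With four nuisance covariates, a common correlation of $0.26$ is enough for failure, although the squared multiple correlation is only about $0.27$.

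The simulations of Ghosal and Maity use independent covariates with mean zero. The population value of $h$ is then zero, so those designs would not reveal these effects.

## 4. Discussion and Future Work

The results suggest a repair that is available for every design satisfying (A1). Replace $X_{i*}(t)$ by the residual $X_{i*}(t)-\sum_lh_l(t)X_{il}(t)$, and then standardize. The null hypothesis is unchanged and $\kappa=0$, so Theorem 2.1 and Theorem 2.3 a) apply to the reparametrized model. Residualizing is familiar from partially linear and spatial regression (Speckman, 1988; Dupont et al., 2022).

Several questions remain. We do not treat $\kappa=1$. For correlated nuisance covariates and a given $q$, there is a gap between Theorems 2.1 and 2.2. The constants in Theorem 2.1 are not explicit, and the computable law (4) is proved only pointwise in the nuisance functions. Discrete sampling, nonperiodic boundaries and estimation of $\Sigma$ also require further work.

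## References

Aravkin, A., Burke, J. V., Chiuso, A., and Pillonetto, G. (2014), "Convex vs non-convex estimators for regression and sparse estimation: the mean squared error properties of ARD and GLasso," *JMLR*, 15, 217–252.

Bach, F. (2008), "Consistency of the group lasso and multiple kernel learning," *JMLR*, 9, 1179–1225.

Crainiceanu, C. M. and Ruppert, D. (2004), "Likelihood ratio tests in linear mixed models with one variance component," *JRSS B*, 66, 165–185.

Dupont, E., Wood, S. N., and Augustin, N. H. (2022), "Spatial+: a novel approach to spatial confounding," *Biometrics*, 78, 1279–1290.

Ekvall, K. O. and Bottai, M. (2025), "Uniform inference in linear mixed models," arXiv:2507.19633.

Freedman, D. A. (1965), "On the asymptotic behavior of Bayes estimates in the discrete case II," *Ann. Math. Statist.*, 36, 454–456.

Ghosal, R. and Maity, A. (2018), "A score based test for functional linear concurrent regression," arXiv:1812.04680.

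Greven, S., Crainiceanu, C. M., Küchenhoff, H., and Peters, A. (2008), "Restricted likelihood ratio testing for zero variance components in linear mixed models," *JCGS*, 17, 870–891.

Guo, W. (2002), "Functional mixed effects models," *Biometrics*, 58, 121–128.

Lin, X. (1997), "Variance component testing in generalised linear models with random effects," *Biometrika*, 84, 309–326.

McLean, M. W., Hooker, G., and Ruppert, D. (2015), "Restricted likelihood ratio tests for linearity in scalar-on-function regression," *Statist. Comput.*, 25, 997–1008.

Pisier, G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Ramsay, J. O. and Silverman, B. W. (2005), *Functional Data Analysis*, Springer.

Shedden, M. and Ekvall, K. O. (2026), "Score-based confidence intervals for variance-covariance parameters in linear mixed models," arXiv:2610.04181.

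Soussen, C., Gribonval, R., Idier, J., and Herzet, C. (2013), "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inform. Theory*, 59, 3158–3174.

Speckman, P. (1988), "Kernel smoothing in partial linear models," *JRSS B*, 50, 413–436.

Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2013), "Empirical Bayes scaling of Gaussian priors in the white noise model," *Electron. J. Statist.*, 7, 991–1018.

Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2015), "Frequentist coverage of adaptive nonparametric Bayesian credible sets," *Ann. Statist.*, 43, 1391–1428.

Tropp, J. A. (2004), "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, 50, 2231–2242.

Wahba, G. (1985), "A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem," *Ann. Statist.*, 13, 1378–1402.

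Wood, S. N. (2013), "A simple test for random effects in regression models," *Biometrika*, 100, 1005–1010.

Zhang, D. and Lin, X. (2003), "Hypothesis testing in semiparametric additive mixed models," *Biostatistics*, 4, 57–74.

Zhao, P. and Yu, B. (2006), "On model selection consistency of Lasso," *JMLR*, 7, 2541–2563.

## Appendix A. Preliminary Lemmas

Positive constants $c,C$ may change between lines. We write $\|\cdot\|_{\rm tr}$ for the trace norm, $e_l$ for coordinate vectors and $\chi_j(t)=e^{2\pi ijt}$. Put $\gamma=(1-\nu)/2$ and $\varrho=h^\top\Gamma_{\circ\circ}h$. Standardization is not used in this appendix.

We use three operator facts.

**(F1)** Since $cI\preceq\sigma^2\Sigma^{-1}=I-G\Sigma^{-1}\preceq I$, we have $cI\preceq\mathcal I\preceq\Gamma$ and $\mathcal E\succeq cI$. Let $H=\mathcal I_{\circ\circ}^{-1}\mathcal I_{\circ*}$, so that $PA_*=A_\circ H$. By (A2) and the Fredholm alternative, the operators
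$$\mathcal I-\Gamma,\qquad \mathcal I^{-1}-\Gamma^{-1},\qquad \mathcal I_{\circ\circ}^{-1}-\Gamma_{\circ\circ}^{-1},\qquad H-h,\qquad \mathcal E-(\Gamma_{**}-\varrho)$$
are compact on both $L^2$ and $H^q$.

**(F2)** For a smooth multiplier $a$, the operator $\mathcal C^{-1/2}a\,\mathcal C^{1/2}-a$ is compact on $L^2$. For $a=\chi_k$ it is a weighted shift with weights tending to zero and norm $O(\langle k\rangle^q)$. The general case follows by summing the Fourier series.

**(F3)** For every $\varepsilon>0$, a compact quadratic form on $H^q$ is bounded in absolute value by $\varepsilon\|f\|_q^2+C_\varepsilon\|f\|^2$. This is Ehrling's inequality.

We extend $M_\tau$ to $\tau\in[0,\infty]^p$ by setting $M_\tau u=u-A_\circ f$, where the *fit* $f$ minimizes
$$\|u-A_\circ f\|^2+\sum_l\|f_l\|_q^2/\tau_l.$$
The minimum equals $\langle u,M_\tau u\rangle$. Here $f_l=0$ if $\tau_l=0$, and $f_l$ is free in $L^2$ if $\tau_l=\infty$. Thus an infinite coordinate projects out a covariate, and $M_\infty=I-P$. The operator $M_\tau$ lies between $0$ and $I$, decreases in $\tau$, commutes with $P$, and is the identity on the range of $I-P$.

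Given $\tau$ and $D\in[0,\infty)^{p+1}$, define the operator $F_D$ by
$$\langle u,F_Du\rangle=\max_f\Big\{2\langle M_\tau u,Af\rangle-\langle Af,M_\tau Af\rangle-\sum_l\|f_l\|_q^2/D_l\Big\}.\tag{5}$$
Put $\Delta_D=\log\det(I+D^{1/2}W_\tau D^{1/2})$ and
$$\psi_\tau(D)=\langle y,F_Dy\rangle-\Delta_D=\langle D^{1/2}z_\tau,(I+D^{1/2}W_\tau D^{1/2})^{-1}D^{1/2}z_\tau\rangle-\Delta_D.$$
For finite $\tau$, the Woodbury identity gives $\psi_\tau(D)=\ell((\tau,0)+D)-\ell(\tau,0)$. For any $T$ it also gives
$$z_T=(I+W_TD)z_{T+D},\qquad W_T=(I+W_TD)W_{T+D}.\tag{6}$$

The operator $F_D$ increases in $D$ and lies between $0$ and $I$, while $\Delta_D$ is subadditive in $D$. The eigenvalues of $Z_l^\top Z_l$ are of exact order $j^{-2q}$, so
$$\operatorname{tr}F_D\le\Delta_D\le C|D|^\nu,\qquad \operatorname{tr}W_{T,ll}\le C(1+T_l)^{-2\gamma}.\tag{7}$$
Differentiating the formula for $\psi$, and using $\|(I+WD)^{-1}\|\le1+\|W\||D|$, gives a fourth fact.

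**(F4)** For $B\ge1$, on the set $|D|,\|z\|\le B$, the function $\psi$ is Lipschitz in $(D,z,W)$ with constant $CB^4$. Here $W\succeq0$ has bounded trace and carries the trace norm.

**Lemma A.1.**

a) *For each $\tau\in[0,\infty]^p$, we have $(I-M_\tau)Z=Z\Theta_\tau$ with $\|\Theta_\tau\|\le C$. In particular, $z_\tau=(I-\Theta_\tau)^\top Z^\top y$ is defined for all $\tau$ simultaneously.*

b) *Let $\tau$ be finite, and obtain $\tau'$ by setting the coordinates in a set $K$ to infinity. Then*
$$\|z_\tau-z_{\tau'}\|\le C\sum_{l\in K}\|z_{\tau,l}\|,\qquad\|W_\tau-W_{\tau'}\|_{\rm tr}\le C\sum_{l\in K}(1+\tau_l)^{-\gamma}.$$

*Proof.* a) We must show that the fit $f$ of $A\phi$ satisfies $\|f\|_q\le C\|\phi\|_q$. Delete the coordinates with $\tau_l=0$, and first take $\tau$ finite. The normal equations are
$$\mathcal I_{\circ\circ}f+\tau^{-1}\mathcal C^{-1}f=(\mathcal I\phi)_\circ.$$
Pairing with $\mathcal C^{-1}f$ gives $\langle f,\mathcal I_{\circ\circ}f\rangle_q\le C\|f\|_q\|\phi\|_q$. By (F1)–(F3), the left side is at least $c\|f\|_q^2-C\|f\|^2$. Also $\|f\|\le C\|\phi\|$, because $\|A\phi-A_\circ f\|\le\|A\phi\|$. The bound follows. For infinite coordinates, pass to a weak limit in $H^q$ in the normal equations.

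b) Let $f$ be the fit of $u=A\phi$ at $\tau'$, and put $v=M_{\tau'}u$. The normal equations say that $A_l^\top v=0$ for $l\in K$, and that $f_l=\tau_l\mathcal CA_l^\top v$ otherwise. Hence $V_\tau v=u-\sum_{l\in K}A_lf_l$, that is,
$$(M_\tau-M_{\tau'})Z=\sum_{l\in K}M_\tau Z_l\Theta_{\tau',l},$$
where $\Theta_{\tau',l}$ is the $l$th block row. This gives the first bound. The second follows from $\|Z^\top M_\tau Z_l\|_{\rm tr}\le C(\operatorname{tr}W_{\tau,ll})^{1/2}$ and (7). ∎

**Lemma A.2.**

a) *There is an almost surely finite $\Xi$, depending only on $\xi$, such that $\ell(T)\le C\|\mu\|^2+\Xi-c|T|^\nu$ for all $T$. Hence both maximizers exist.*

b) *For $l\le p$,*
$$\|z_{\tilde\tau,l}\|\le C(1+\tilde\tau_l)^{-\gamma},\qquad\|z_{\hat\tau,l}\|\le C(1+\hat s)(1+\hat\tau_l)^{-\gamma},\qquad\|z_{\hat\tau}\|\le C(1+\hat s).$$

c) *Under $H_0$ with fixed nonzero nuisance functions, there is $c>0$ such that all $\hat\tau_l$ and $\tilde\tau_l$ exceed $cN^{1/(1+\nu)}$ with probability tending to one.*

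*Proof.* a) The function $\log(1+u)-u/(1+u)$ is increasing, so the eigenvalue bounds give
$$\log\det V_T-\operatorname{tr}S_T\ge c|T|^\nu-C.$$
Also $0\preceq S_T\preceq I$ and $\operatorname{tr}S_T\le C|T|^\nu$. The usual chi-square tail bound therefore gives
$$\Pr\{\langle\xi,S_T\xi\rangle>\operatorname{tr}S_T+\varepsilon|T|^\nu\}\le e^{-c_\varepsilon|T|^\nu}.$$
Apply the Borel–Cantelli lemma on the integer lattice. Since
$$\langle y,S_Ty\rangle\le(1+\varepsilon^{-1})\|\mu\|^2+(1+\varepsilon)\langle\xi,S_T\xi\rangle,$$
a small $\varepsilon$ gives the claim at lattice points. Rounding a general $T$ upward increases $S_T$ and changes $\log\det V_T$ by at most $C$.

b) At a maximizer $T$, (2) gives $\|z_{T,l}\|^2\le\operatorname{tr}W_{T,ll}$ in every free coordinate. With (7), this proves the first bound. For the others, use (6) with $D=\hat se_*$, together with $\|W_{\hat\tau,l*}\|\le C(\operatorname{tr}W_{\hat\tau,ll})^{1/2}$.

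c) At either maximizer $T$, put $f=T\mathcal C^{1/2}z_T$. Then
$$z_T=Z^\top\xi+\mathcal C^{1/2}\mathcal I(\sqrt N\beta-f),$$
and the free coordinates of $z_T$ are bounded. By (F1) and duality, $\mathcal I^{-1}$ and $\mathcal I_{\circ\circ}^{-1}$ are bounded for $\|\cdot\|_{-q}$. Thus $\|\sqrt N\beta_l-f_l\|_{-q}=O_P(1)$. On the other hand,
$$\|f_l\|_{-q}\le\|f_l\|_q=T_l\|z_{T,l}\|\le CT_l^{(1+\nu)/2}.$$
Together these give the claim. ∎

For $\theta\in[0,\infty)^{p+1}$, define
$$\Psi(\theta)=\int_0^1\operatorname{tr}\{(\theta^{1/2}\Gamma\theta^{1/2})^\nu\}\,dt,\qquad a_q=\int_{\mathbb R}\log(1+|\omega|^{-2q})\,d\omega.$$
In the frequency calculations below, $x$ abbreviates $|\omega|^{-2q}$. The next lemma is a form of Weyl's law.

**Lemma A.3.** *Let $T=J^{2q}\theta$ and $J\to\infty$.*

a) *If $b$ is smooth and $j/J\to\omega\ne0$, then $\|A^\top M_TA(b\chi_j)-(\Gamma^{-1}+x\theta)^{-1}b\chi_j\|\to0$.*

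b) *We have $J^{-1}\operatorname{tr}S_T\to\nu a_q\Psi(\theta)$ and*
$$J^{-1}\log\det V_T\to\iint\log\det(I+x\theta\Gamma)\,dt\,d\omega=a_q\Psi(\theta).$$

*Proof.* a) The operator $A^\top M_TA=(\mathcal I^{-1}+T\mathcal C)^{-1}$ is bounded uniformly in $T$. Put $b'=(\Gamma^{-1}+x\theta)^{-1}b$. Its Fourier coefficients decay rapidly, so $(J^{2q}\mathcal C-x)(b'\chi_j)\to0$. Compact operators send $b'\chi_j$ to zero in norm. Hence $(\mathcal I^{-1}+T\mathcal C)(b'\chi_j)-b\chi_j\to0$, as required.

b) Evaluate $\operatorname{tr}S_T=\operatorname{tr}(T^{1/2}W_TT^{1/2})$ in the Fourier basis. The terms at frequency $j$ are at most $C\min(1,J^{2q}\langle j\rangle^{-2q})$. Part a) and dominated convergence give the limit
$$\iint\operatorname{tr}\{x\theta(\Gamma^{-1}+x\theta)^{-1}\}\,dt\,d\omega=\nu a_q\Psi(\theta).$$
Finally, $\log\det V_T=\int_0^1\operatorname{tr}S_{vT}\,dv/v$, and $\operatorname{tr}S_{vT}\le Cv^\nu J$ justifies passing to the limit. ∎

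The matrix $(\Gamma^{-1}+x\theta)^{-1}$, with $\theta_*=0$, extends continuously to $\theta_\circ\in[0,\infty]^p$. Let $n_l$ be its $l$th diagonal entry, and put $d_l(\theta_\circ)=\iint\log(1+xn_l)\,dt\,d\omega$.

**Lemma A.4.** *For $l\in\{1,\dots,p,*\}$, uniformly in $\tau\in[0,\infty]^p$ as $s\to\infty$,*
$$\Delta_{se_l}-\operatorname{tr}F_{se_l}=s^\nu\{(1-\nu)d_l(\tau/s)+o(1)\}.$$

*Proof.* For fixed finite $\tau/s$, Lemma A.3 with $J=s^\nu$ gives $s^{-\nu}\Delta_{se_l}\to d_l(\tau/s)$. If some coordinates are infinite, project out those covariates. This replaces $\mathcal I^{-1}$ and $\Gamma^{-1}$ by their remaining principal blocks, so the same proof applies. If $\tau_l$ itself is infinite, both sides vanish.

The functions $s^{-\nu}\Delta_{se_l}$ decrease in each coordinate of $\tau/s$. Their limit is continuous on the compact cube $[0,\infty]^p$, because $0\le n_l\le\Gamma_{ll}$. The convergence is therefore uniform.

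Let $\Delta(v)$ be the value of $\Delta_{se_l}$ at $(v\tau,vs)$. Then
$$\Delta(v)=\sum_j\log\frac{1+va_j}{1+vb_j},$$
where $a_j\ge b_j\ge0$ are the eigenvalues of $ZTZ^\top$ after and before the increment, with any infinite coordinates projected out. Thus $\Delta$ is concave, and $\Delta'(1)=\operatorname{tr}F_{se_l}$. For each fixed $v>0$, we have $s^{-\nu}\Delta(v)=v^\nu d_l+o(1)$ uniformly in $\tau$. Bounding $\Delta'(1)$ by left and right difference quotients gives $s^{-\nu}\Delta'(1)=\nu d_l+o(1)$ uniformly. ∎

## Appendix B. Proof of Theorem 2.1

We compare each alternative $(\tau,s)$ with a randomly chosen null model. On average, this null model will fit every nuisance mean at least as well, and it will be less complex.

**Step 1: the random null model.** For a probability measure $\pi$ on the circle, the infimum of $\int\sum_lh_l^2/w_l\,d\pi$ over positive probability vectors $w$ is $(\sum_l\|h_l\|_{L^2(\pi)})^2$. Its maximum over $\pi$ is $\kappa^2$. The integral is convex in $w$ and linear and continuous in $\pi$, so the minimax theorem gives
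$$\inf_w\max_t\sum_lh_l(t)^2/w_l=\kappa^2.$$
Fix $\bar\kappa\in(\kappa,1)$. After rescaling, there are $w_l>0$ with
$$\sum_lw_l=\bar\kappa,\qquad\sum_lh_l(t)^2/w_l\le\bar\kappa\quad\text{for all }t.\tag{8}$$

Let $\iota=l$ with probability $w_l$, and let $\iota=0$ otherwise, with $e_0=0$. For a small $\eta>0$, put
$$\delta=se_\iota+\eta s\sum_{l\le p}e_l,\qquad \bar F=E_\iota F_\delta,\qquad U(\tau,s)=\psi_\tau(se_*)-E_\iota\psi_\tau(\delta).$$
An average of null log likelihoods cannot exceed their maximum. Hence
$$0\le L\le U(\hat\tau,\hat s).\tag{9}$$

**Step 2: comparison of fit.** We claim that there is $\varepsilon>0$ such that, for $s\ge s_0(\eta)$, all $\tau\in[0,\infty]^p$ and all $\mu$ in the range of $P$,
$$\langle\mu,F_{se_*}\mu\rangle\le(1-\varepsilon)\langle\mu,\bar F\mu\rangle.\tag{10}$$

Let $\Pi$ project onto the trigonometric polynomials of some large fixed degree, orthogonally for the inner product $\langle\cdot,\mathcal E\cdot\rangle$. Write $f'=f-\Pi f$. Since $\mathcal E-(1-\varrho)$ is compact, the degree can be chosen so that its quadratic form at $f'$ is at most $(1-\bar\kappa)\|f'\|^2/2$ in absolute value. For $f\in H^q$, define
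$$g_l=(H_lf-h_lf')+1\{\iota=l\}\,h_lf'/w_l.$$
Then $E_\iota A_\circ g=PA_*f$. By (8), $\mathcal I\preceq\Gamma$ and $\mathcal E\preceq I$,
$$E_\iota\|A_\circ(g-E_\iota g)\|^2\le\int(\bar\kappa-\varrho)f'^2\le\tfrac{1+\bar\kappa}2\langle f',\mathcal Ef'\rangle\le\langle f,\mathcal Ef\rangle-2c_1\|f\|^2$$
for some $c_1>0$. Now $M_\tau\preceq I$ and
$$\langle A_*f,M_\tau A_*f\rangle=\langle PA_*f,M_\tau PA_*f\rangle+\langle f,\mathcal Ef\rangle.$$
It follows that
$$E_\iota\langle A_\circ g,M_\tau A_\circ g\rangle\le\langle A_*f,M_\tau A_*f\rangle-2c_1\|f\|^2.\tag{11}$$

For the penalty, the inequality $\|u+v\|^2/(a+b)\le\|u\|^2/a+\|v\|^2/b$ gives
$$sE_\iota\sum_l\frac{\|g_l\|_q^2}{\delta_l}\le\frac1\eta\sum_l\|H_lf-h_lf'\|_q^2+\sum_l\frac{\|h_lf'\|_q^2}{w_l}.$$
By (F1) and (F2), the right side differs from $\int\sum_l(h_l^2/w_l)(\mathcal C^{-1/2}f)^2$ by a compact form on $H^q$. By (8) and (F3), it is at most
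$$\tfrac{1+\bar\kappa}2\|f\|_q^2+C_\eta\|f\|^2.$$

Take $s\ge C_\eta/c_1$ and combine this bound with (11). Since $\langle A_*f,M_\tau A_*f\rangle\le\|f\|^2$,
$$E_\iota\Big\{\langle A_\circ g,M_\tau A_\circ g\rangle+\sum_l\frac{\|g_l\|_q^2}{\delta_l}\Big\}\le(1-\varepsilon)\Big\{\langle A_*f,M_\tau A_*f\rangle+\frac{\|f\|_q^2}s\Big\},$$
where $\varepsilon=\min\{c_1,(1-\bar\kappa)/2\}$. Also $E_\iota\langle M_\tau\mu,A_\circ g\rangle=\langle M_\tau\mu,A_*f\rangle$. Insert $g/(1-\varepsilon)$ in (5), average over $\iota$, and maximize over $f$. This proves (10).

**Step 3: comparison of complexity.** Let $\theta_*=0$. The positive semidefinite matrix $\Gamma-(\Gamma^{-1}+x\theta)^{-1}$ has diagonal entries $1-n_l$. It annihilates $e_*-\sum_lh_le_l$, because $\Gamma$ maps that vector to a multiple of $e_*$. Therefore
$$1-n_*\le\Big(\sum_l|h_l|\sqrt{1-n_l}\Big)^2\le\sum_lw_l(1-n_l),$$
by the Cauchy–Schwarz inequality and (8). Equivalently, $n_*\ge\sum_lw_ln_l+1-\bar\kappa$. Concavity of the logarithm gives
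$$d_*-\sum_lw_ld_l\ge(1-\bar\kappa)a_q,$$
and continuity extends this to $[0,\infty]^p$.

Put $R=\bar F-F_{se_*}$. We have $F_\delta\succeq F_{se_\iota}$ and $\Delta_\delta\le\Delta_{se_\iota}+C(\eta s)^\nu$. Lemma A.4 therefore yields
$$u_0:=-\operatorname{tr}R-\Delta_{se_*}+E_\iota\Delta_\delta\le-s^\nu\{(1-\nu)(1-\bar\kappa)a_q-C\eta^\nu-o(1)\}.$$
Fix $\eta$ small and then $s_0$ large. We obtain $u_0\le-cs^\nu$ for all $\tau$ and all $s\ge s_0$.

**Step 4: a tail bound at a fixed point.** Expand
$$U(\tau,s)=u_0-\langle\mu,R\mu\rangle-2\langle R\mu,\xi\rangle-\{\langle\xi,R\xi\rangle-\operatorname{tr}R\}.$$
We have $\|R\|\le1$, and $\operatorname{tr}R^2\le Cs^\nu$ by (7). By (10),
$$\|R\mu\|^2\le4\langle\mu,\bar F\mu\rangle\le4\varepsilon^{-1}\langle\mu,R\mu\rangle.$$
For a sufficiently small constant $v>0$, the Cauchy–Schwarz inequality and the Gaussian moment generating functions give
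$$\log Ee^{vU}\le vu_0-v\langle\mu,R\mu\rangle+4v^2\|R\mu\|^2+Cv^2s^\nu\le-cs^\nu.$$
Hence, uniformly in $\mu$, $\tau$ and $s\ge s_0$,
$$\Pr\{U(\tau,s)\ge x-1\}\le Ce^{-c(x+s^\nu)},\qquad x\ge0.\tag{12}$$

**Step 5: passage to the maximizer.** Let $B$ be a power of two and $a$ a large fixed integer. Consider the grid on which each $\tau_l$ is either infinite or a multiple of $B^{-a}$ in $[0,B^a]$, and $s$ is a multiple of $B^{-a}$ in $[B,2B]$. It has at most $CB^C$ points.

Suppose that $B\le\hat s<2B$. First set every $\hat\tau_l>B^a$ to infinity. By Lemmas A.1 b) and A.2 b), this changes $(z,W)$ by at most $CB^{1-a\gamma}$. Then round the other coordinates, and $\hat s$, upward to the grid. By (6), this changes $(z,W)$ by at most $CB^{1-a}$.

Choose $a$ with $a\gamma>5$. By (F4), there is $B_0\ge s_0$ such that $U$ changes by at most one when $B\ge B_0$. Thus (9), (12) and a union bound give
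$$\Pr(L\ge x,\ B\le\hat s<2B)\le CB^Ce^{-c(x+B^\nu)}.\tag{13}$$
These bounds are summable over dyadic $B\ge B_0$. On the remaining event $\hat s<2B_0$,
$$L\le\psi_{\hat\tau}(\hat se_*)\le\hat s\|z_{\hat\tau}\|^2\le C$$
by Lemma A.2 b). The theorem follows. ∎

## Appendix C. Proof of Theorem 2.2

**Step 1: a direction favoring the alternative.** For smooth $b=(b_\circ,0)$, put
$$g_b(\theta)=\int b^\top\{\Gamma-(\Gamma^{-1}+\theta)^{-1}\}b\,dt.$$
We first find $b$ such that
$$\sup_{s>0}\frac{g_b(se_*)}{\Psi(se_*)}>\sup_{\theta\ne0,\ \theta_*=0}\frac{g_b(\theta)}{\Psi(\theta)}.\tag{14}$$
Let $m_\nu=\max_{u>0}u^{1-\nu}/(1+u)$, and note that
$$g_b(se_l)=\int\frac{s(\Gamma b)_l^2}{1+s\Gamma_{ll}},\qquad\Psi(se_l)=s^\nu\int\Gamma_{ll}^\nu.$$

In case a), take $b_\circ=\Gamma_{\circ\circ}^{-1}b'$, where $b'$ is smooth, $\|b_l'\|\le1$, and $\|h^\top b'\|$ is close to $\kappa$. The left side of (14) equals $m_\nu\|h^\top b'\|^2$. For $\theta_*=0$ and $u=\sum_l\theta_l$,
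$$g_b(\theta)\le\sum_l\frac{\theta_l}{1+\lambda_0\theta_l}\le\frac u{1+\lambda_0u/p},\qquad\Psi(\theta)\ge\max\Big\{\sum_l(\lambda_0\theta_l)^\nu,\ u^\nu\Big\}.$$
The right side of (14) is thus at most $m_\nu\min\{\lambda_0^{-1},(p/\lambda_0)^{1-\nu}\}$, and (14) holds.

In case b), take $\|b_1\|=1$. The right side of (14) equals $m_\nu$. Concentrate $b_1^2$ near a maximizing point $t_0$ in the hypothesis. The lower limit of the left side is then at least
$$m_\nu\Gamma_{1*}(t_0)^2\Gamma_{**}(t_0)^{\nu-1}\Big/\int\Gamma_{**}^\nu>m_\nu.$$

By (14), we can rescale $b$ so that $\Phi=g_b-(1-\nu)a_q\Psi$ is nonpositive on $\{\theta_*=0\}$ and positive at some $\theta^1$. By continuity, all coordinates of $\theta^1$ may be taken positive.

**Step 2: size one.** For integer $J$, let $\phi_J=\sqrt2\,b\cos(2\pi Jt)$ and $\mu_J=\sqrt JA\phi_J$. Denote by $\ell_J$ the function (2) for the data $\mu_J+\xi$. The random terms have variance $O(J)$, so Lemma A.3 gives
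$$J^{-1}\ell_J(J^{2q}\theta)\to\Phi(\theta)\quad\text{in probability}.$$
Each of the two terms in (2) is monotone in $\theta$ and has a continuous limit. The convergence is therefore uniform on compact sets. Lemma A.2 a) controls large $\theta$. Consequently,
$$\sup_\tau\ell_J(\tau,0)\le o_P(J),\qquad\ell_J(J^{2q}\theta^1)=J\Phi(\theta^1)+o_P(J).\tag{15}$$
For any $N$, the nuisance functions $\sqrt{J/N}\,\phi_J$ produce the mean $\mu_J$. Letting $J\to\infty$ proves the first assertion.

**Step 3: generic failure.** Fix $d$ with $2r+1<d<2q+1$, and put $J=\lfloor N^{1/d}\rfloor$. For a vector $\beta^0$ of trigonometric polynomial nuisance functions, let
$$\beta^{(N)}=\beta^0+\sqrt{J/N}\,\phi_J.$$
Then $\beta^{(N)}\to\beta^0$ in $H^r$. Write $\mu^0=\sqrt NA\beta^0$. Up to a term free of $T$, the function (2) under $\beta^{(N)}$ is $\ell_J(T)+\mathcal R(T)$, where
$$\mathcal R(T)=-\langle\mu^0,M_T\mu^0\rangle-2\langle M_T\mu^0,\mu_J+\xi\rangle.$$
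At $T=J^{2q}\theta^1$,
$$\|M_T\mu^0\|^2\le\langle\mu^0,M_T\mu^0\rangle\le CNJ^{-2q}=o(J),$$
so $\mathcal R(T)=o_P(J)$.

At every null point, Lemma A.1 gives $M_\tau\mu^0=Ag$ with $\|g\|_q\le C\sqrt N$. Hence
$$|\langle Ag,\mu_J\rangle|\le C\sqrt{NJ}\,\|\phi_J\|_{-q}\le C\sqrt{NJ}\,J^{-q}=o(J).$$
With $v=N^{1/(1+\nu)}$, formula (5) at $\tau=0$ also gives
$$-\|Ag\|^2-2\langle Ag,\xi\rangle\le\langle\xi,S_{(v,\dots,v)}\xi\rangle+CN/v=O_P(N^{1/(2q+1)})=o_P(J).$$
Since $\langle\mu^0,M_\tau\mu^0\rangle\ge\|Ag\|^2$, we obtain $\sup_\tau\mathcal R(\tau,0)\le o_P(J)$. By (15), $L\ge J\Phi(\theta^1)-o_P(J)$ under $\beta^{(N)}$.

It follows that, for every positive integer $i$, the set
$$\bigcup_{N\ge i}\big\{\beta_\circ:\Pr(L>N^{1/(2q+1)})>1-1/i\big\}$$
is dense in $(H^r)^p$. It is open because Gaussian shifts are continuous in total variation. Baire's theorem completes the proof. ∎

## Appendix D. Proofs of Theorems 2.3 and 2.4 and Proposition 2.5

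Under $H_0$, the vector $z_{\infty,*}=Z_*^\top(I-P)\xi$ is centered Gaussian, with covariance $W_{\infty,**}=\mathcal C^{1/2}\mathcal E\mathcal C^{1/2}$. Thus $L_\infty=\sup_s\psi_\infty(se_*)$ has the law in (4).

**Proof of Theorem 2.3.** Suppose first that $\hat s=O_P(1)$. Lemmas A.1 and A.2 show that $(z,W)$, at both $\hat\tau$ and $\tilde\tau$, converges in probability to $(z_\infty,W_\infty)$. By (F4), for every fixed $s$,
$$\psi_\infty(se_*)-o_P(1)\le\psi_{\tilde\tau}(se_*)\le L\le\psi_{\hat\tau}(\hat se_*)\le L_\infty+o_P(1).$$
Taking finite subsets of a countable dense set of $s$ proves (4). In case a), $\hat s=O_P(1)$ follows from (13) with $x=0$.

In case b), consider any $\tau\in[v,\infty]^p$. We have $\|M_\tau A_\circ\beta_\circ\|^2\le\|\beta_\circ\|_q^2/v$. If $\beta_\circ$ is a trigonometric polynomial with fit $f$, the normal equations give, with $g=\beta_\circ-f$,
$$\|A_\circ g\|^2=\sum_l\langle f_l,g_l\rangle_q/\tau_l\le\sum_l\langle\beta_l,g_l\rangle_q/\tau_l\le C\|\beta_\circ\|_{2q}\|A_\circ g\|/v.$$
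By density, $\|M_\tau A_\circ\beta_\circ\|^2=o(1/v)$ as $v\to\infty$ for every fixed $\beta_\circ\in(H^q)^p$, uniformly in $\tau$. Further, $\|Z_l^\top M_\tau Z_{l'}\|\le1/v$ for nuisance indices $l,l'$. Lemma A.1 a) at $\tau=\infty$ then gives $\|Z_*^\top M_\tau\mu\|^2\le CN/v^2$.

Take $v=cN^{1/(1+\nu)}$, as in Lemma A.2 c). By (5) and $\mathcal E\succeq cI$,
$$\langle\mu,F_{se_*}\mu\rangle\le\min\{s\|Z_*^\top M_\tau\mu\|^2,\ C\|M_\tau\mu\|^2\}\le v^\nu\min\{Cs/v,\ o(1)\}\le o(1)s^\nu,$$
uniformly in $s$ as $N\to\infty$. Also $d_*\ge c$, because $n_*\ge\Gamma_{**}-\varrho\ge c$.

Lemma A.4 and the moment generating function bound of Appendix B now give
$$\Pr\{\psi_\tau(se_*)\ge-1\}\le Ce^{-cs^\nu}$$
for all large $N$ and $s$ and all $\tau\in[v,\infty]^p$. Repeat Step 5 of Appendix B with $U(\tau,s)=\psi_\tau(se_*)$, which is nonnegative at the maximizer. Rounding only increases $\hat\tau$, so Lemma A.2 c) lets us restrict the grid to $[v,\infty]^p$. Hence $\hat s=O_P(1)$. ∎

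**Proof of Theorem 2.4.** Whether or not $H_0$ holds, Lemmas A.1 b) and A.2 b) give
$$\|z_{\tilde\tau}-z_\infty\|+\|W_{\tilde\tau}-W_\infty\|_{\rm tr}\le C\sum_l(1+\tilde\tau_l)^{-\gamma}.\tag{16}$$
Thus $Q^{1/2}\le\|z_{\infty,*}\|+C$, which proves the tail bound.

For fixed nonzero nuisance functions, the right side of (16) tends to zero in probability. Both the law of $Q$ and the plug-in reference law then converge to that of $\sum_j\lambda_j\zeta_j^2$. Its distribution function is continuous and strictly increasing on $(0,\infty)$, so the rejection probability tends to $\alpha$. ∎

**Proof of Proposition 2.5.** In (5), take $\tau=\tilde\tau$, $D=(s,\dots,s)$ and the trial function $(-Hf,f)$. This gives
$$L\ge2\langle y,(I-P)A_*f\rangle-\langle f,\mathcal Ef\rangle-C\|f\|_q^2/s-Cs^\nu,$$
whose right side does not involve $\beta_\circ$. Choose $J=\lceil N^{1/(2r+1)}\rceil$, $s=J^{2q}$ and $f=\sqrt N\,\Pi_J\beta_*$. Then
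$$L\ge cN\|\beta_*\|^2-CJ-O_P(\sqrt N\|\beta_*\|),$$
which proves the first assertion.

By (16) and (F1), $Q^{1/2}\le O_P(1)+C\sqrt N\|\beta_*\|_{-q}$. This is bounded in probability for $\beta_*=j^{-r}\cos(2\pi jt)$ with $j=\lceil N^{1/(2r+2q)}\rceil$. ∎

## Appendix E. Proof of Theorem 2.6

Definition (3) gives $\kappa\ge\sum_l\|h_l\|$ and $\kappa\ge\max_{l,t}|h_l(t)|$. Condition b) therefore implies $\kappa^2>\sum_l\|h_l\|^2$. Choose trigonometric polynomials $b_l$ with $\|b_l\|=1$ and
$$c_0:=\Big\|\sum_lh_lb_l\Big\|^2-\sum_l\|h_l\|^2>0.$$
Put $d=2k+1$ and $\beta_l=\sqrt{2d/N}\,b_l\cos(2\pi\lfloor k/2\rfloor t)$. These functions lie in the span of the basis for large $k$.

The proof of Lemma A.3 a) applies to $\mathcal C=\Pi_k$,  with $T=\theta$ and $x=1$, whenever $|j|\to\infty$ and $k-|j|\to\infty$. Evaluating traces in the Fourier basis as before gives
$$d^{-1}\ell(\tau,0)\to\sum_l\Big\{\frac{2\tau_l}{1+\tau_l}-\log(1+\tau_l)\Big\}$$
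in probability. Monotonicity again makes the convergence uniform on compact sets. Moreover,
$$\sup_\tau\langle y,S_\tau y\rangle=O_P(d),\qquad\log\det V_\tau\ge d\log(1+c|\tau|).$$
Hence $\tilde\tau\to\mathbf1=(1,\dots,1)$ in probability.

At $T=(\mathbf1,0)$, the $(*,\circ)$ block of $(\Gamma^{-1}+T)^{-1}$ is $h^\top/2$. Therefore
$$d^{-1}\|Ez_{\mathbf1,*}\|^2\to\tfrac14\Big\|\sum_lh_lb_l\Big\|^2,\qquad d^{-1}\operatorname{tr}(W_{\mathbf1,*l}W_{\mathbf1,l*})\to\tfrac14\|h_l\|^2.$$
The covariance of $z_{\mathbf1,*}$ is
$$Z_*^\top M_{\mathbf1}^2Z_*=W_{\mathbf1,**}-\sum_{l\le p}W_{\mathbf1,*l}W_{\mathbf1,l*},$$
and $\|z_{\mathbf1,*}\|^2$ has variance $O(d)$.

The operators $W_\tau$ are uniformly bounded and have rank $O(d)$. By (6), replacing $\mathbf1$ by $\tilde\tau$ changes $\|z_*\|^2$ and $\operatorname{tr}W_{**}$ by $o_P(d)$. Consequently,
$$d^{-1}\big(Q-\operatorname{tr}W_{\tilde\tau,**}\big)\to c_0/4>0\quad\text{in probability}.$$
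By Chebyshev's inequality, the plug-in critical value is at most $\operatorname{tr}W_{\tilde\tau,**}+C\sqrt{d/\alpha}$. Thus, with probability tending to one, the score is positive and the test rejects. ∎
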